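\documentclass[preprint,1p,times,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pA}{\bar{\mathcal{A}}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{frontmatter}

\title{Dimension-free prediction of most of the active set in randomly perturbed convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much of the optimal active set of a convex Quadratic Programming (QP) problem can be read from an inaccurate primal-dual point. Suppose that the $n$ primal and $n$ dual bounds are relaxed by independent exponential random amounts of mean $\sigma$. We prove that, with probability at least $1-\beta$, every feasible point of the perturbed problem classifies all but a fraction $45(\mu/(\beta\sigma)^2)^{1/3}$ of that problem's bounds correctly, where $\mu$ is the average complementarity at the point. Neither the dimension nor any condition number enters, and the exponent is optimal. If the perturbed solution has root-mean-square size at most $R$, then $O(1+R^2/(\sigma^2\varepsilon^3))$ solves with a single augmented matrix leave at most $\varepsilon n$ wrong indices, except with probability $2^{-\varepsilon n/3}$. Both results apply to an unperturbed problem whose right-hand side and cost carry Gaussian noise, with $\sigma$ determined by the noise level and the norm of the matrices. Finally, for solvable problems and exponential perturbations shifted away from zero, lowering the correlation between two perturbations to $1-\delta$ changes an expected fraction $O(\delta^{1/3})$ of the bounds' statuses. The constant depends only on the shift and on the mean size of an original solution, relative to $\sigma$. This exponent is also optimal.
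\end{abstract}

\end{frontmatter}

\section{Introduction}

Once it is known which bounds are attained at a solution, a convex Quadratic Programming (QP) problem reduces to a linear system. Iterative solvers therefore try to guess this \emph{optimal active set} from unfinished iterates. The guess is most valuable when it comes early, and it need not be perfect to serve as a starting point for an active-set method.

The theory, however, concerns perfect guesses. Indicators and finite termination for Interior Point Methods (IPMs) \cite{ETZ,Ye,IPRT}, identification functions \cite{FFK}, and recent results for first-order methods \cite{Diaz} identify the whole set once the iterate is close enough to a solution. How close depends on quantities such as the smallest positive component of the solution and the constant of an error bound. Spielman and Teng \cite{ST} control these quantities for Linear Programming (LP) by adding Gaussian noise to all the data, including the matrix. The accuracy they require deteriorates polynomially with the dimension.

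Cartis and Yan \cite{CY} for LP, and Yan \cite{Yan} for QP, seek earlier predictions by relaxing the primal and dual bounds with \emph{controlled perturbations}. Their experiments record the proportion of the active set that is right at each iteration. Their prediction theorems rest on the error bound of Mangasarian and Ren \cite{MR}, and do not bound this proportion before its unknown constant has been overcome.

In this paper we bound the proportion at every level of accuracy, for perturbations drawn at random. Let $n$ be the number of variables and $\sigma$ the spread of the perturbations, in the sense of Assumption~\eqref{asm} below. The contributions are the following.

\begin{itemize}
\item \emph{An error bound for the active set, free of problem constants.} With probability at least $1-\beta$, every feasible point of the perturbed problem, with average complementarity $\mu$, satisfies
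\[
\frac{\text{number of wrongly predicted indices}}{n}\le 45\Big(\frac{\mu}{\beta^2\sigma^2}\Big)^{1/3}
\]
(Corollary~\ref{cor:ipm}). The point need not be near the central path, and the original problem may be degenerate. Theorem~\ref{thm:main} also covers infeasible points of bounded norm. The cube root is optimal (Proposition~\ref{prop:sharp}). For feasible points with small gap and exponential perturbations, $n$ can be replaced by an effective number of nearly degenerate indices.

\item \emph{An iteration bound free of the dimension.} If the perturbed solution has root-mean-square size at most $R$, a known splitting method makes at most $\varepsilon n$ errors after $O(1+R^2/(\sigma^2\varepsilon^3))$ solves with one augmented matrix, except with probability $2^{-\varepsilon n/3}$ (Theorem~\ref{thm:alg}).

\item \emph{A sharp stability law.} Take a solvable problem and two shifted exponential perturbations with correlation $1-\delta$. Their optimal active sets differ in $O(n\delta^{1/3})$ indices on average, with a constant that depends only on the shift and the mean size of an original solution, relative to $\sigma$ (Theorem~\ref{thm:stab}). Dense LP problems attain this order (Theorem~\ref{thm:stabsharp}).
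\end{itemize}

The set predicted here is the active set of the \emph{perturbed} problem. If the right-hand side and the cost already contain Gaussian noise, no perturbation is needed and the first two results apply to the problem itself (Corollary~\ref{cor:noise}). Without randomness the error bound is false, as we show in Section~\ref{sec:pred}.

We know of no earlier bound on the fraction of wrong indices that is independent of both dimension and conditioning. Several ingredients have precedents. Bounding the probability that \emph{one} margin is small is an isolation argument of a familiar kind \cite{ST,BV,Fr}, and we claim no novelty for that case. Exponential perturbations of the bounds are used in analyses of the simplex method \cite{KS,BBHK}. Our main step treats $k$ margins at once, uniformly over all approximate solutions. It is an approximate form of Minty's observation that a monotone subset of $\R^{2k}$ lies on a $k$-dimensional Lipschitz graph \cite{Minty}. Aldous and Percus \cite{AP} predicted, by nonrigorous methods, a cubic relation between excess cost and distance from the optimum in random matching and travelling salesman problems. Our law has the same exponent, but does not cover their models, in which only the costs are random. Comparing optimisers under correlated noise is standard in the study of disordered systems \cite{Ch}.

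\paragraph{Structure of this paper}
Section~\ref{sec:cp} introduces the perturbed problems. Section~\ref{sec:prop} shows that their approximate solutions have few undecided indices. Section~\ref{sec:pred} derives the prediction and stability results, and Section~\ref{sec:alg} the iteration bound and the result for noisy data. The Appendix proves that the stability law is sharp.

\section{Random controlled perturbations for quadratic programming problems}
\label{sec:cp}

Let $H\in\R^{n\times n}$ be symmetric positive semidefinite and let $A\in\R^{m\times n}$ have full row rank; we allow $m=0$. The problem
\begin{equation}\tag{QP}\label{QP}
\min\ \tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0
\end{equation}
has optimality conditions $(x,s)\in\cL$, $(x,s)\ge0$ and $x^Ts=0$, where
\[
\cL=\{(x,s)\mid Ax=b,\ A^Ty+s-Hx=c\ \text{for some }y\}.
\]
As in \cite{Yan}, we replace the bounds by $x\ge-\lambda$ and $s\ge-\phi$. The theory in \cite{Yan} has $\lambda=\phi$, whereas we keep two vectors. With $w=(\lambda,\phi)$, $p=x+\lambda$ and $q=s+\phi$, the perturbed problem is
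\begin{equation}\tag{QP$_w$}\label{QPw}
\min\ \tfrac12p^THp+(c+\phi-H\lambda)^Tp\quad\text{s.t.}\quad Ap=b+A\lambda,\ p\ge0 .
\end{equation}
We call $(p,q)$ \emph{feasible} if it is nonnegative and lies in $\cL_w=\cL+w$. It is a \emph{solution} if also $p^Tq=0$. A solution exists whenever a feasible point does, by weak duality and the Frank--Wolfe theorem. In particular, one exists if \eqref{QP} is solvable and $w\ge0$. Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones.

Two points of $\cL$ with difference $(\Delta x,\Delta s)$ satisfy
\begin{equation}\label{mono}
\Delta x^T\Delta s=\Delta x^TH\Delta x\ge0 .
\end{equation}
For a feasible point $(p,q)$ and a solution $(p^*,q^*)$ this gives
\begin{equation}\label{cross}
p^Tq^*+q^Tp^*\le p^Tq .
\end{equation}

\paragraph{The distribution of the perturbations}
We assume that the pairs $(\lambda_i,\phi_i)$ are independent and have densities $f_i$ with
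\begin{equation}\label{asm}
\textbf{Assumption:}\qquad \int_\R\ \sup_{a\in\R}f_i(a,v-a)\,dv\le\frac1\sigma ,\qquad i=1,\dots,n.
\end{equation}
The main example is that of \emph{exponential perturbations with shift $\kappa\ge0$}: the $2n$ entries of $w$ are independent copies of $\sigma(\kappa+\xi)$, where $\xi$ is exponential with mean one. These enlarge both feasible sets, and the integral equals $1/\sigma$. Independent Gaussian entries of standard deviation $\sigma$ also qualify, since the integral is then $1/(\sqrt\pi\,\sigma)$.

\paragraph{Approximate solutions}
For each $v\in\R^n$, exactly one point $(p,q)\in\cL_w$ has $p+q=v$. It is found from the nonsingular augmented system
\begin{equation}\label{aug}
\begin{bmatrix}-H-I&A^T\\A&0\end{bmatrix}
\begin{bmatrix}p\\y\end{bmatrix}=
\begin{bmatrix}c+\phi-H\lambda-v\\b+A\lambda\end{bmatrix}.
\end{equation}
Put $U_w(v)=p-q=2p-v$. This map is nonexpansive, because \eqref{mono} gives
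\[
\|\Delta p+\Delta q\|^2-\|\Delta p-\Delta q\|^2=4\Delta p^T\Delta q\ge0 .
\]
We measure the infeasibility of an arbitrary pair by
\begin{equation}\label{res}
r=r_w(p,q)=\tfrac12\big(p-q-U_w(p+q)\big),\qquad\text{so that}\qquad(p-r,\,q+r)\in\cL_w .
\end{equation}
For $G\ge0$ and $0\le\rho\le D$, define
\[
\cN_w(G,\rho,D)=\{(p,q)\ge0\mid p^Tq\le G,\ \|r_w(p,q)\|\le\rho,\ \|p-q\|\le D\}
\]
and
\begin{equation}\label{E}
E=2G+4\rho D .
\end{equation}
We always take $E>0$. When $\rho=0$ we allow $D=\infty$ and set $\rho D=0$. Thus $\cN_w(G,0,\infty)$ consists of all feasible points with duality gap at most $G$. The parameters $G,\rho,D$ never depend on $w$.

\section{Properties of the perturbed quadratic programming problems}
\label{sec:prop}

Fix $G,\rho,D$ and an integer $k\ge1$. Write $\cN_w=\cN_w(G,\rho,D)$ and put
\begin{equation}\label{theta}
\theta=\sqrt{E/k}.
\end{equation}
We call an index $i$ \emph{undecided} at $(p,q)$ if $|p_i-q_i|\le\theta$. For $J\subseteq\{1,\dots,n\}$ with $|J|=k$, let
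\[
\Omega_J=\{w\mid\text{all indices of $J$ are undecided at some point of }\cN_w\},
\qquad \Omega=\bigcup_{|J|=k}\Omega_J .
\]
These sets are projections of closed sets, hence Borel. If $k>n$, then $\Omega$ is empty. We show that $\Omega$ has small probability.

\subsection{Comparing two approximate solutions}

\begin{lemma}\label{lem:compare}
Let $w'=w+(h,-h)$, $(p,q)\in\cN_w$ and $(p',q')\in\cN_{w'}$.
\begin{itemize}
\item[(i)] If $h=0$, then $p^Tq'+q^Tp'\le E$.
\item[(ii)] If $h$ is supported on a set $J$ of $k$ indices that are undecided at both points, then $\|h\|\le(2+\sqrt2)\sqrt E$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r,r'$ be the residuals \eqref{res}, let $u=p-q$ and $u'=p'-q'$, and let $\Delta$ denote the primed quantity minus the unprimed one. Put $g=h+\Delta r$. The points $(p-r,q+r)-w$ and $(p'-r',q'+r')-w'$ lie in $\cL$ and differ by $(\Delta p-g,\Delta q+g)$. By \eqref{mono},
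\[
0\le\Delta p^T\Delta q+g^T\Delta u-\|g\|^2 .
\]
Expanding $\Delta p^T\Delta q$, we obtain
\begin{equation}\label{key}
p^Tq'+q^Tp'+\|g\|^2\le2G+g^T\Delta u .
\end{equation}
If $h=0$, then $g^T\Delta u\le\|\Delta r\|\,\|\Delta u\|\le4\rho D$, which proves (i).

In case (ii) we have $\|\Delta u_J\|\le2\theta\sqrt k=2\sqrt E$, and $g$ agrees with $\Delta r$ outside $J$. Hence $g^T\Delta u\le2\sqrt E\|g\|+4\rho D$. Now \eqref{key} gives $\|g\|^2\le E+2\sqrt E\|g\|$, that is, $\|g\|\le(1+\sqrt2)\sqrt E$. Since $\|\Delta r\|\le2\rho\le2\sqrt{\rho D}\le\sqrt E$, the bound on $h$ follows. \qed
\end{proof}

Part (ii) says that $\Omega_J$ is thin in $k$ directions that do not depend on the problem data.

\begin{lemma}\label{lem:slice}
Let $|J|=k$. For every $w$, the set of vectors $h$ supported on $J$ with $w+(h,-h)\in\Omega_J$ has $k$-dimensional volume at most $(7.1\,\theta)^k$. Under \eqref{asm},
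\[
\PP(\Omega_J)\le(7.1\,\theta/\sigma)^k .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}(ii), the set has diameter at most $(2+\sqrt2)\theta\sqrt k$. By the isodiametric inequality, its volume is at most that of a ball of this diameter. The unit ball of $\R^k$ has volume at most $(2\pi\mathrm{e}/k)^{k/2}$, and $\sqrt{2\pi\mathrm{e}}\,(2+\sqrt2)/2<7.1$. This proves the first claim.

Now condition on the pairs $(\lambda_i,\phi_i)$ with $i\notin J$. Change variables from $(\lambda_J,\phi_J)$ to $(\lambda_J,v)$, where $v=\lambda_J+\phi_J$; the Jacobian is one. For each $v$, the values of $\lambda_J$ that give a point of $\Omega_J$ have volume at most $(7.1\,\theta)^k$. So the conditional probability is at most
\[
(7.1\,\theta)^k\prod_{i\in J}\int_\R\sup_af_i(a,v_i-a)\,dv_i\le(7.1\,\theta/\sigma)^k . \qed
\]
\end{proof}

\begin{corollary}\label{cor:unique}
Under \eqref{asm}, almost surely \eqref{QPw} has at most one solution $(p^*,q^*)$, and it satisfies $p^*+q^*>0$. For each $i$ and $\theta>0$, the probability that there is a solution with $p_i^*+q_i^*\le\theta$ is at most $7.1\,\theta/\sigma$.
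\end{corollary}

\begin{proof}
The last claim is Lemma~\ref{lem:slice} with $k=1$, $G=\theta^2/2$, $\rho=0$ and $D=\infty$. Letting $\theta\to0$ shows that almost surely all solutions are strictly complementary. By \eqref{cross} they then have the same zero pattern. The line through two distinct solutions would leave the nonnegative orthant at a solution with a further zero entry, which is impossible. \qed
\end{proof}

When the solution exists, we write
\[
\cA_w=\{i\mid p_i^*=0\}\qquad\text{and}\qquad\psi_i(w)=p_i^*+q_i^*
\]
for its active set and its margins.

\subsection{The number of undecided indices}

For solvable \eqref{QP} and exponential perturbations, define the \emph{effective dimension}
\begin{equation}\label{dk}
d_k=\Big(\E\Big[\Big(\sum_{i=1}^n\exp(-\psi_i(w)/\sigma)\Big)^k\Big]\Big)^{1/k}\le n .
\end{equation}
It is a smoothed count of the indices whose margin is comparable with the perturbations.

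\begin{theorem}\label{thm:ties}
\begin{itemize}
\item[(a)] Under \eqref{asm},
\begin{equation}\label{pa}
\PP(\Omega)\le\Big(\frac{400\,n^2E}{\sigma^2k^3}\Big)^{k/2}.
\end{equation}
\item[(b)] Let \eqref{QP} be solvable and the perturbations exponential. Let $\rho=0$, $D=\infty$ and $G\le k\sigma^2/32$. Then, for an absolute constant $C_0$,
\begin{equation}\label{pb}
\PP(\Omega)\le\Big(\frac{C_0\,d_k^2\,G}{\sigma^2k^3}\Big)^{k/2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) There are at most $(\mathrm{e}n/k)^k$ sets $J$, and $7.1\,\mathrm{e}<20$. So Lemma~\ref{lem:slice} gives $\PP(\Omega)\le(20n\theta/(k\sigma))^k$, which is \eqref{pa}.

(b) Here $2G=k\theta^2$ and $\theta\le\sigma/4$. Fix $J$. Let $Q$ be the cube of vectors $t\in\R^{2n}$ whose $2k$ entries belonging to $J$ lie in $[\sigma,2\sigma]$ and whose other entries vanish. Take $w\ge0$ in $\Omega_J$, a point $(p,q)\in\cN_w$ at which $J$ is undecided, and $t\in Q$. From $(p_i+q_i)^2=(p_i-q_i)^2+4p_iq_i$ we get
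\[
\sum_{i\in J}(p_i+q_i)\le\sqrt k\,(k\theta^2+4G)^{1/2}=\sqrt3\,k\theta .
\]
The point $(p',q')=(p,q)+t$ is feasible for the perturbation $w+t$, and $p'_i,q'_i\ge\sigma$ on $J$. Applying \eqref{cross} to it,
\begin{equation}\label{smallpsi}
\sigma\sum_{i\in J}\psi_i(w+t)\le p'^Tq'\le G+2\sqrt3\,k\theta\sigma+4k\sigma^2\le5k\sigma^2 .
\end{equation}

The density $f$ of $w$ satisfies $f(w)\le\mathrm{e}^{4k}f(w+t)$. We average over $t\in Q$, substitute $w'=w+t$ and use \eqref{smallpsi}:
\[
\PP(\Omega_J)\le\frac{\mathrm{e}^{9k}}{\sigma^{2k}}\int f(w')\prod_{i\in J}\mathrm{e}^{-\psi_i(w')/\sigma}\ \mathrm{vol}\{t\in Q\mid w'-t\in\Omega_J\}\,dw' .
\]
The sum of the two halves of $t$ ranges over a $k$-dimensional cube of side $2\sigma$. For each value of this sum, Lemma~\ref{lem:slice} bounds the remaining slice. So the volume in the integral is at most $(14.2\,\theta\sigma)^k$. We now sum over $J$, using
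\[
\sum_{|J|=k}\prod_{i\in J}z_i\le\frac1{k!}\Big(\sum_iz_i\Big)^k\qquad(z\ge0),
\]
and obtain $\PP(\Omega)\le(14.2\,\mathrm{e}^{10}\theta d_k/(k\sigma))^k$. This is \eqref{pb}. \qed
\end{proof}

\paragraph{Remark on Theorem~\ref{thm:ties}}
Part (b) is connected with the optimal tripartition studied in \cite{Yan}. Suppose \eqref{QP} has a unique solution $(x^*,s^*)$, and let $\mathcal T=\{i\mid x_i^*=s_i^*=0\}$. As $\sigma\to0$ with $\kappa$ fixed, the perturbed solution tends to $(x^*,s^*)$ by the error bound of \cite{MR}. The terms of \eqref{dk} with $i\notin\mathcal T$ then vanish, so $\limsup d_k\le|\mathcal T|$. In this limit only the indices that violate strict complementarity contribute.

\section{Active-set prediction using random perturbations}
\label{sec:pred}

At a pair $(p,q)\ge0$ we predict the active set by the usual primal-dual comparison
\[
\pA(p,q)=\{i\mid p_i\le q_i\}.
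\]
It needs no threshold, and $\pA(p^*,q^*)=\cA_w$. The symmetric difference $\pA(p,q)\sd\cA_w$ consists of the false and the missed predictions.

\subsection{Predicting the active set from an approximate solution}

\begin{theorem}\label{thm:main}
Assume \eqref{asm}, fix $G,\rho,D$ and an integer $k\ge1$, and let $E=2G+4\rho D>0$. Outside an event of probability at most $(400n^2E/(\sigma^2k^3))^{k/2}$, all points $(p,q)$ and $(p',q')$ of $\cN_w(G,\rho,D)$ satisfy
\[
|\pA(p,q)\sd\pA(p',q')|\le3(k-1).
\]
In particular, if \eqref{QPw} has a solution with $\|p^*-q^*\|\le D$, every such point satisfies $|\pA(p,q)\sd\cA_w|\le3(k-1)$. Under the hypotheses of Theorem~\ref{thm:ties}(b), the exceptional event also obeys \eqref{pb}.
\end{theorem}

\begin{proof}
Let $w\notin\Omega$. Then each of the two points has at most $k-1$ undecided indices. Consider an index $i$ of the symmetric difference that is undecided at neither point. Either $p_i>\theta$ and $q_i'>\theta$, or $q_i>\theta$ and $p_i'>\theta$. In both cases $p_iq_i'+q_ip_i'>\theta^2$. By Lemma~\ref{lem:compare}(i), these terms sum to at most $E=k\theta^2$, so there are at most $k-1$ such indices. The probability bounds are those of Theorem~\ref{thm:ties}. \qed
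\end{proof}

For feasible points, a single event covers all levels of accuracy.

\begin{corollary}\label{cor:ipm}
Assume \eqref{asm} and let $0<\beta<1$. With probability at least $1-\beta$, every feasible point $(p,q)$ of \eqref{QPw} satisfies
\begin{equation}\label{law}
|\pA(p,q)\sd\cA_w|\le45\,n\Big(\frac{\mu}{\beta^2\sigma^2}\Big)^{1/3},\qquad\text{where }\mu=\frac{p^Tq}{n}.
\end{equation}
\end{corollary}

\begin{proof}
For every $k\ge1$, apply Theorem~\ref{thm:main} with $\rho=0$, $D=\infty$ and $G_k=\beta^2\sigma^2k^3/(3200n^2)$. The exceptional probabilities sum to at most $\sum_{k\ge1}(\beta/2)^k\le\beta$. Given a feasible point, a solution exists; take the least $k$ with $n\mu\le G_k$. Then $k-1\le n(3200\mu/(\beta\sigma)^2)^{1/3}$, and $3\cdot3200^{1/3}<45$. \qed
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $m=0$, $H=2I$ and $c=0$, with exponential perturbations of shift zero. For $1\le k\le n/6$, with probability at least $1-\mathrm{e}^{-k/4}$, some feasible point has $\mu\le144\,\sigma^2(k/n)^3$ and mispredicts $k$ indices.
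\end{proposition}

\begin{proof}
Here $\cL_w$ is given by $q=2(p-a)$ with $a=\lambda-\phi/2$. So $i\notin\cA_w$ exactly when $a_i>0$. Put $\tau=6k\sigma/n\le\sigma$. Then
\[
\PP(0<a_i\le\tau)=\tfrac23(1-\mathrm{e}^{-\tau/\sigma})\ge\frac{\tau}{3\sigma}=\frac{2k}{n}.
\]
By the Chernoff bound, at least $k$ indices have this property with the stated probability. On $k$ of them set $p_i=q_i=2a_i$, and keep the optimal values elsewhere. The resulting point is feasible, mispredicts these $k$ indices, and has gap at most $4k\tau^2=144\sigma^2k^3/n^2$. \qed
\end{proof}

\paragraph{Remarks on Theorem~\ref{thm:main} and Corollary~\ref{cor:ipm}}
\begin{itemize}
\item The bound \eqref{law} holds along the whole run of any feasible IPM applied to \eqref{QPw}, whatever its neighbourhood and stopping rule. An error fraction $\varepsilon$ is guaranteed once $\mu\le\beta^2\sigma^2(\varepsilon/45)^3$, a test that uses only known quantities. Taking $\varepsilon<1/n$ gives exact identification. The correction ratio of \cite{CY,Yan} is at least $1-|\pA\sd\cA_w|/|\cA_w|$ when $\cA_w\neq\emptyset$.

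\item No analogous bound holds for the distance to the solution. Let $Ax=b$ express $x_1=\dots=x_n$, and take $H=\varepsilon I$, $c=-2\sigma e$ and exponential perturbations of shift one. Then
\[
\cL_w=\{(te+\lambda,\,q)\mid t\in\R,\ e^Tq=n\varepsilon t+e^T\phi-2n\sigma\}.
\]
With probability tending to one as $n\to\infty$, the solution has $q^*=0$ and $t$ near zero. The feasible point $(p^*+\sigma e,\ \varepsilon\sigma e)$ has $\mu\to3\varepsilon\sigma^2$. Yet each of its primal entries is wrong by $\sigma$, however small $\varepsilon$ is.

\item Randomness cannot be omitted. Given any fixed $w$ and a scalar $a>0$, take $m=0$, $H=2I$ and $c=2\lambda-\phi-2ae$. Then $\cA_w=\emptyset$. The feasible point $p=q=2ae$ has $\mu=4a^2$ and mispredicts every index.
\end{itemize}

\subsection{Predicting the active set from a nearby problem}

We next ask how well the active set for one perturbation predicts the active set for another. Let $w$ and $w'$ be exponential perturbations with the same $\sigma$ and $\kappa$, and with mean $\bar w$. For $0<\delta\le1$, we say that they have \emph{correlation $1-\delta$} if $(w,w')$ and $(w',w)$ have the same distribution and
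\begin{equation}\label{corr}
\E[\,w'-\bar w\mid w\,]=(1-\delta)(w-\bar w).
\end{equation}
One example is to redraw each entry independently with probability $\delta$. Another moves every entry slightly:
\begin{equation}\label{jitter}
w_j=\sigma\big(\kappa+\tfrac12\|g_j\|^2\big),\qquad
w_j'=\sigma\big(\kappa+\tfrac12\|\sqrt{1-\delta}\,g_j+\sqrt\delta\,\tilde g_j\|^2\big),
\end{equation}
where the $g_j,\tilde g_j$ are independent standard Gaussian vectors in $\R^2$.

\begin{theorem}\label{thm:stab}
Let $(x^*,s^*)$ solve \eqref{QP} and put $R_0=\|x^*+s^*\|_1/n$. Let $w,w'$ be exponential perturbations with shift $0<\kappa\le1$ and correlation $1-\delta$. Then
\[
\E|\cA_w\sd\cA_{w'}|\le23\,n\Big(\frac{\delta\,(1+R_0/\sigma)}{\kappa}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Denote the two solutions by $(p,q)$ and $(p',q')$, and the cube root in the statement by $a$. Applying \eqref{cross} to the feasible point $(x^*,s^*)+w$ gives
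\[
\kappa\sigma\|p+q\|_1\le\lambda^T\phi+\phi^Tx^*+\lambda^Ts^* .
\]
So all the moments below are finite, and
\begin{equation}\label{size}
\E\|p+q\|_1\le4n\sigma(1+R_0/\sigma)/\kappa .
\end{equation}
By \eqref{mono}, $(\Delta p-\Delta\lambda)^T(\Delta q-\Delta\phi)\ge0$. Since both points are complementary, this reads
\[
p^Tq'+q^Tp'\le-\Delta\lambda^T\Delta q-\Delta\phi^T\Delta p+\Delta\lambda^T\Delta\phi .
\]
The symmetry of $(w,w')$ and \eqref{corr} give
\[
-\E[\Delta\lambda^T\Delta q]=2\,\E[q^T\Delta\lambda]=2\delta\,\E[q^T(\bar\lambda-\lambda)]\le2\delta\sigma\,\E\|q\|_1 ,
\]
because $\bar\lambda_i-\lambda_i\le\sigma$. The second term is treated in the same way. The third has mean $2\delta\,\E[\phi^T(\lambda-\bar\lambda)]=0$. With \eqref{size}, we conclude that
\[
\E[p^Tq'+q^Tp']\le8n\sigma^2a^3 .
\]
An index of $\cA_w\sd\cA_{w'}$ whose two margins exceed $a\sigma$ contributes more than $a^2\sigma^2$ to the left side. The expected number of such indices is therefore at most $8na$. By Corollary~\ref{cor:unique}, the expected number of indices with one of the two margins at most $a\sigma$ is at most $14.2\,na$. \qed
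\end{proof}

The exponent cannot be improved, even for LP.

\begin{theorem}\label{thm:stabsharp}
There are absolute constants $\kappa\in(0,1]$ and $c_0,\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ there are problems \eqref{QP} with $H=0$, $R_0=0$ and arbitrarily large $n$ for which the pair \eqref{jitter} satisfies
\[
\E|\cA_w\sd\cA_{w'}|\ge c_0\,n\,\delta^{1/3}.
\]
\end{theorem}

The proof is given in the Appendix.

\section{Prediction in a number of iterations independent of the dimension}
\label{sec:alg}

\subsection{The algorithm}

The accuracy demanded by Corollary~\ref{cor:ipm} does not depend on $n$, but the usual bound on the number of path-following steps needed to reach it does. Since Theorem~\ref{thm:main} admits infeasible points, we can use a different method. We take the Peaceman--Rachford splitting \cite{LM} with Halpern's anchoring \cite{Hal}. The method is known; the guarantee on its predictions is what we add.

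\medskip
\noindent\textbf{Algorithm 1.}
\begin{itemize}
\item[] \textbf{Step 0:} draw $w$, factorise the matrix in \eqref{aug}, and set $u^0=0$.
\item[] For $j=0,1,2,\dots$
\item[] \textbf{Step 1:} predict the active set $\cA^j=\{i\mid u_i^j\le0\}$.
\item[] \textbf{Step 2:} solve \eqref{aug} with $v=|u^j|$, taken componentwise, and set
\[
u^{j+1}=\frac{j+1}{j+2}\,U_w(|u^j|).
\]
\end{itemize}

We use the following result of Lieder \cite[Theorem 2.1]{Lieder}. Let $F$ be a nonexpansive map on a Hilbert space with a fixed point $u^*$, and let $u^{j+1}=\frac1{j+2}u^0+\frac{j+1}{j+2}F(u^j)$. Then
\begin{equation}\label{lieder}
\tfrac12\|u^j-F(u^j)\|\le\frac{\|u^0-u^*\|}{j+1}.
\end{equation}

\begin{theorem}\label{thm:alg}
Assume \eqref{asm}. Fix $R>0$, $0<\varepsilon\le1$ and an integer
\[
t\ge4\cdot10^5\,\frac{R^2}{\sigma^2\varepsilon^3}.
\]
Outside an event of probability at most $2^{-\varepsilon n/3}$, the following holds. If \eqref{QPw} has a solution with $\|p^*+q^*\|\le R\sqrt n$, then
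\[
|\cA^j\sd\cA_w|\le\varepsilon n\qquad\text{for all }j\ge t .
\]
\end{theorem}

\begin{proof}
The map $F(u)=U_w(|u|)$ is nonexpansive. Suppose a solution as in the statement exists, and put $u^*=p^*-q^*$. Then $|u^*|=p^*+q^*$, so $F(u^*)=u^*$ and $\|u^*\|\le R\sqrt n$. By induction $\|u^j-u^*\|\le\|u^*\|$, and hence $\|u^j\|\le2R\sqrt n$.

Let $p^j$ and $q^j$ be the positive and negative parts of $u^j$. They are complementary, and $\pA(p^j,q^j)=\cA^j$. Their residual \eqref{res} is $\frac12(u^j-F(u^j))$. By \eqref{lieder}, the solution and all the pairs $(p^j,q^j)$ with $j\ge t$ lie in
\[
\cN_w\big(0,\ R\sqrt n/t,\ 2R\sqrt n\big),\qquad\text{for which }E=8nR^2/t .
\]
Apply Theorem~\ref{thm:main} with $k=\lceil\varepsilon n/3\rceil$. Then $3(k-1)<\varepsilon n$ and
\[
\frac{400n^2E}{\sigma^2k^3}\le\frac{86400\,R^2}{\sigma^2\varepsilon^3t}<\frac14 .
\]
So the exceptional probability is at most $2^{-k}$. \qed
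\end{proof}

The algorithm does not use $R$ or $\varepsilon$. Note that $R$ bounds the solution of the perturbed problem, not that of the original one.

\subsection{Predicting the original active set when the data are noisy}

\begin{corollary}\label{cor:noise}
Let $A$ and $H$ be fixed, and let $L$ be the spectral norm of $[A^T\ H]$. Suppose the entries of $b$ and $c$ are independent Gaussian variables with arbitrary means and standard deviation $\nu$. Put $\sigma=\nu/\sqrt{1+L^2}$. Then Theorem~\ref{thm:main} (with the bound \eqref{pa}), Corollary~\ref{cor:ipm} and Theorem~\ref{thm:alg} hold for \eqref{QP} itself, that is, with $w=0$ and with probabilities taken over $(b,c)$.
\end{corollary}

\begin{proof}
Let $\lambda$ and $\phi$ have independent $N(0,\sigma^2)$ entries; they satisfy \eqref{asm}. The covariance matrix of $(A\lambda,\phi-H\lambda)$ is at most $\sigma^2(L^2+1)I=\nu^2I$. So we may realise the data as
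\[
(b,c)=(b_0+A\lambda,\ c_0+\phi-H\lambda),
\]
where $(b_0,c_0)$ is a possibly degenerate Gaussian vector independent of $(\lambda,\phi)$. Thus \eqref{QP} with data $(b,c)$ is the problem \eqref{QPw} built from $(b_0,c_0)$. The approximate solutions, the predictions and the iterates of Algorithm~1 depend only on the affine space $\cL_w$. We apply the three results conditionally on $(b_0,c_0)$ and average. \qed
\end{proof}

\section{Conclusions}

When both the primal and the dual bounds of a convex QP problem are perturbed at random, the fraction of wrong predictions at a feasible point is controlled by $(\mu/\sigma^2)^{1/3}$ alone. For solutions of bounded mean-square size, this yields an iteration bound that involves neither the dimension nor the conditioning. For shifted exponential perturbations, a cube root also governs the response of the active set to a change of perturbation. Both exponents are optimal.

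We have not optimised the constants or carried out numerical tests. We do not know whether the factor $\varepsilon^{-3}$ in Theorem~\ref{thm:alg} is necessary. We also leave open whether the exponent in \eqref{law} improves on the central path, since the points in Proposition~\ref{prop:sharp} are not central.

\appendix
\section{Proof of Theorem~\ref{thm:stabsharp}}

We show that in a Gaussian LP problem with $2N$ variables, the optimal basis changes with constant probability when $\delta$ is of order $N^{-3}$. The reason is that the smallest margin is of order $1/N$ or less, while a row of the optimal tableau typically has norm of order $\sqrt N$ or more.

Let $\mathsf T_{a,b}(\nu)$ be the matrix-variate $t$ distribution on $\R^{a\times b}$, with density proportional to $\det(I+XX^T)^{-(\nu+a+b-1)/2}$. We use the following standard facts \cite{Dickey}, \cite[Chapter 4]{GN}.
\begin{itemize}
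\item The distribution is invariant under orthogonal transformations on either side. Transposes and submatrices are again of this type, with the same $\nu$.
\item If $[z\ X_2]\sim\mathsf T_{a,b}(\nu)$ and $z$ is a column, then $(I+zz^T)^{-1/2}X_2\sim\mathsf T_{a,b-1}(\nu+1)$, independently of $z$.
\item If $A_1,A_2$ are independent standard Gaussian $N\times N$ matrices, then $A_1^{-1}A_2\sim\mathsf T_{N,N}(1)$.
\item $\mathsf T_{N,1}(1)$ is the law of $\zeta/|\gamma|$, where $\zeta\in\R^N$ and $\gamma\in\R$ are independent standard Gaussians.
\end{itemize}

\begin{lemma}\label{lem:t}
Let $M\sim\mathsf T_{N,N}(1)$ with $N\ge2$. Let $u,v$ be fixed unit vectors with $u_j^2\le\frac12$ and $v_i^2\le\frac12$. Given $Mu$ and $M^Tv$, the entry $M_{ij}$ has a conditional density bounded by $2$.
\end{lemma}

\begin{proof}
We first show that, given the first row and column, $M_{22}$ has density at most one. Write $M=[z\ \ SY]$ with $S=(I+zz^T)^{1/2}$, so that $Y\sim\mathsf T_{N,N-1}(2)$ is independent of $z$. Condition on $z$. Write $Se_2=tSe_1+\alpha f$, where $f$ is a unit vector orthogonal to $Se_1$ and $\alpha\ge0$. Since $S\succeq I$, we have $\alpha=\|S(e_2-te_1)\|\ge1$.

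The vectors $r=Y^TSe_1/\|Se_1\|$ and $Y^Tf$ are distributed as two rows of $Y$. Conditioning further on the first row of $M$ means conditioning on $r$. Then $Y^Tf=(I+rr^T)^{1/2}r'$ with $r'\sim\mathsf T_{N-1,1}(3)$. Consequently $M_{22}$ is a constant plus $\alpha\alpha'\tau$, where $\alpha'=\|(I+rr^T)^{1/2}e_1\|\ge1$ and $\tau$ has density $\frac2\pi(1+\tau^2)^{-2}\le1$. This proves the claim.

In general, write $e_i=v_iv+\sqrt{1-v_i^2}\,v'$ and $e_j=u_ju+\sqrt{1-u_j^2}\,u'$, with unit vectors $v'\perp v$ and $u'\perp u$. Given $Mu$ and $M^Tv$, the entry $M_{ij}$ is a constant plus a multiple of $v'^TMu'$, with coefficient at least $\frac12$. The lemma follows from orthogonal invariance. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:stabsharp}}
Put $N=\lceil\delta^{-1/3}\rceil$, so that $N^{-3}\le\delta\le8N^{-3}$. We choose $\delta_0$ small enough that $N$ is large. Take $H=0$, $b=0$, $c=0$ and a standard Gaussian matrix $A\in\R^{N\times2N}$, independent of $(w,w')$. Then $(0,0)$ solves \eqref{QP}. The problem is homogeneous, so we may assume $\sigma=1$. Set $c_1=10^{-5}$ and $\kappa=c_1/1200$. Below, $c_2,c_3,\dots$ are positive absolute constants.

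Write $w_j=\kappa+\xi_j$ for $j=1,\dots,4N$. Call $w$ \emph{regular} if
\begin{itemize}
\item $N^{-3/2}\le\xi_j\le2\log N$ for all $j$, and $\sum_j(1+\xi_j)^4\le300N$;
\item in each of $\lambda$ and $\phi$, at most $N/4$ entries have $\xi_j<1/10$.
\end{itemize}
Since $\E(1+\xi_j)^4=65$ and $\PP(\xi_j<1/10)<1/10$, the vector $w$ is regular with probability $1-o(1)$ as $N\to\infty$.

By Corollary~\ref{cor:unique}, the primal and dual solutions are almost surely unique and strictly complementary. So the inactive set is a basis. For a set $B$ of $N$ indices with complement $Z$, put $M=A_B^{-1}A_Z$. The basic solution of \eqref{QPw} for $B$ has $p_Z=0$, $q_B=0$ and
\begin{equation}\label{basic}
p_B=\lambda_B+v_B,\quad q_Z=\phi_Z+v_Z,\qquad\text{where}\quad v_B=M\lambda_Z,\quad v_Z=-M^T\phi_B .
\end{equation}
The basis $B$ is optimal exactly when $p_B\ge0$ and $q_Z\ge0$. Note that
\begin{equation}\label{balance}
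\phi_B^Tv_B+\lambda_Z^Tv_Z=0 .
\end{equation}

\emph{Step 1: with probability $1-o(1)$, every $B$ satisfies $\sum_{i\in B}\phi_i|v_i|\ge c_1N$.}
Fix a regular $w$ and a set $B$. Then $\|\lambda_Z\|\ge\sqrt N/12$, and $v_B$ has the law of $\|\lambda_Z\|\zeta/|\gamma|$. We have $\PP(|\gamma|>2\sqrt N)\le2\mathrm{e}^{-2N}$. The probability that at least $N/2$ entries of $\zeta$ have modulus at most $1/100$ is at most $2^N100^{-N/2}=5^{-N}$.

Outside these events, at least $N/2$ indices of $B$ have $|v_i|\ge1/2400$, and at least $N/4$ of them have $\phi_i\ge1/10$. This gives the inequality. There are at most $4^N$ sets $B$, so a union bound completes the step.

\emph{Step 2: many entries of $v$ are negative at the optimal basis.}
Let $B$ be optimal, and suppose that $w$ is regular and Step 1 holds. By \eqref{balance}, the negative terms of that sum total at most $-c_1N/2$. Let $K=\{i\mid v_i\le-\kappa\}$. The negative terms outside $K$ have total modulus at most $\kappa\|w\|_1\le c_1N/4$. By optimality and \eqref{basic}, the term of an index $i\in K$ has modulus at most $\lambda_i\phi_i$. Hence
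\[
\frac{c_1N}{4}\le\sum_{i\in K}\lambda_i\phi_i\le\sqrt{150N|K|}.
\]
So $|K|\ge c_2N$ with probability $1-o(1)$.

\emph{Step 3: some margin is small.}
Condition on $A$, on the event that a given $B$ is optimal, and on $(\lambda_Z,\phi_B)$. This fixes $v$ and $K$. The remaining entries $(\lambda_B,\phi_Z)$ are independent, each conditioned to be at least $-v_i$. By the memoryless property, the margins $\psi_i(w)$ for $i\in K$ are independent exponential variables of mean one. If $|K|\ge c_2N$, their minimum is at most $1/(c_2N)$ with probability at least $1-\mathrm{e}^{-1}$. Thus, for large $N$, the event
\[
\mathcal E=\{w\text{ is regular and }\min_i\psi_i(w)\le1/(c_2N)\}
\]
has probability at least $\frac12$.

\emph{Step 4: the corresponding row of the tableau is long.}
Fix $B$, and now condition on the vectors $g_j$ in \eqref{jitter}, on $M\lambda_Z$ and on $M^T\phi_B$. By \eqref{basic}, these determine whether $B$ is optimal and, if so, all the margins. Suppose that $B$ is optimal and $\mathcal E$ holds, and let $i$ have the smallest margin. We treat $i\in B$; for $i\in Z$, use $-M^T$ and $\phi$ in place of $M$ and $\lambda$.

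By regularity, the unit vectors along $\lambda_Z$ and $\phi_B$ have entries $O(N^{-1/2}\log N)$. Lemma~\ref{lem:t} gives $\PP(|M_{ij}|\le1/16)\le1/4$ for each $j\in Z$. By Markov's inequality, with conditional probability at least $\frac12$, at least $N/2$ of these entries exceed $1/16$ in modulus. At least $N/4$ of those have $\xi_j\ge1/10$.

Write the $i$th entry of $p_B$ in \eqref{basic} as $a^Tw$, so that $a$ consists of row $i$ of $M$, an entry $1$, and zeros. We have shown that
\begin{equation}\label{long}
\|a\|_\xi^2:=\sum_ja_j^2\xi_j\ge c_3N
\end{equation}
with conditional probability at least $\frac12$. Summing over $B$, the events $\mathcal E$ and \eqref{long} hold together with probability at least $\frac14$.

\emph{Step 5: the basis changes.}
Condition on $A$ and the $g_j$, and suppose that $\mathcal E$ and \eqref{long} hold. By \eqref{jitter},
\[
a^Tw'=\psi_i(w)+\sqrt{\delta(1-\delta)}\sum_ja_j\,g_j^T\tilde g_j+\delta\sum_ja_j\big(\tfrac12\|\tilde g_j\|^2-\xi_j\big).
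\]
The second term is a centred Gaussian with standard deviation
\[
V=\sqrt{2\delta(1-\delta)}\,\|a\|_\xi\ge c_4/N .
\]
Regularity gives $\|a\|\le N^{3/4}\|a\|_\xi$. So the third term has mean modulus at most
\[
\delta\sum_j|a_j|(1+\xi_j)\le\delta\sqrt{300N}\,N^{3/4}\|a\|_\xi=O(N^{-1/4})\,V .
\]
Since $\psi_i(w)\le V/(c_2c_4)$, it follows that $\PP(a^Tw'<0)\ge c_5$ for large $N$. In that case $B$ is not optimal for $w'$, and $\cA_{w'}\ne\cA_w$.

We have proved that $\PP(\cA_w\ne\cA_{w'})\ge c_5/4$ when $A$ is random. Hence the same bound holds for some fixed $A$ of full row rank. The direct sum of $\ell$ copies of this problem has $n=2N\ell$ variables and satisfies
\[
\E|\cA_w\sd\cA_{w'}|\ge\frac{c_5\ell}{4}=\frac{c_5n}{8N}\ge\frac{c_5}{16}\,n\,\delta^{1/3}. \qed
\]

\end{document}
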